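# Dependent Thresholds in Influence Maximization: An Exact Criterion for Submodularity and a Sharp Limit of Approximability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy seeding in threshold models rests on the theorem of Mossel and Roch: monotone submodular local functions and independent uniform thresholds give a submodular influence function. We determine exactly which dependence this theorem survives. A joint law of positive thresholds gives submodular influence in every such network if and only if it has a density that is nonincreasing in each coordinate. For any other law, we identify the worst loss of diminishing returns over all networks. The proof is a path formula for the marginal value of a seed. It holds realization by realization, and it also covers deadlines and arbitrarily correlated live edges.

We then locate a sharp computational transition. Let $K$ be the curvature of the nodes' response curve, assumed smallest at zero input. Let $L$ bound the partial derivatives of the log-density of the thresholds' copula. If $L\le K$, greedy seeding with samples from the law achieves $1-1/e-\epsilon$. For every $L>K$, approximation within $n^{1-\delta}$ on $n$ nodes is NP-hard, even when dependence is confined to disjoint pairs. The same hardness holds for the correlation robust linear threshold model, in contrast with its tractable live-edge counterpart.

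## 1 Introduction

People who are connected in a network tend to resemble each other, and they are exposed to the same outside events. Their willingness to adopt a product or an opinion is therefore unlikely to be independent. Empirical work indicates that such dependence changes both the predicted spread and the best choice of seeds [Aral and Dhillon, 2018]. It is then important to know which guarantees for seeding algorithms need independence.

Two families of diffusion models were set out in [Kempe et al., 2003]. In a *live-edge* model, a random set of edges transmits influence. In a *threshold* model, node $i$ has a local function $h_i$ and a random threshold $\tilde z_i$, and it becomes active once the active set $X$ satisfies $h_i(X)\ge \tilde z_i$. Write $\theta$ for the joint law of the randomness and $f^\theta(S)$ for the expected number of nodes activated by the seed set $S$. In both families the problem is

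$$\max_{S:|S|\le k} f^\theta(S). \qquad \text{(Influence Maximization)}$$

For live edges, dependence does not harm approximability. Reachability is submodular in each realization, so $f^\theta$ is submodular for every $\theta$. Moreover, [Chen et al., 2024] show that the minimum of $f^\theta$ over all laws with given edge marginals is submodular and efficiently computable.

Threshold models behave differently. A node with a fixed threshold may need two active neighbors, so a single realization need not be submodular. Submodularity appears only after averaging. That it appears under independent uniform thresholds was conjectured in [Kempe et al., 2003] and proved in [Mossel and Roch, 2010], by a coupling that relies on independence.

This paper asks what remains when the thresholds are dependent. We characterize the joint laws that preserve submodularity in every network, and we show that the loss of submodularity can come with an almost total loss of approximability.

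### 1.1 Contributions

1. In Section 3 we give an exact formula for the marginal value of a seed as a sum over simple paths (Theorem 1). It holds for arbitrary monotone activation rules, on networks with cycles. It implies that influence is submodular whenever each node's response is submodular *conditionally on the rules of the other nodes* (Theorem 2). This statement contains the Mossel–Roch theorem and all correlated live-edge models. It also allows deadlines and discounting.

2. In Section 4 we characterize the threshold laws. The worst diminishing-returns ratio, over all networks with monotone submodular local functions, equals an explicit quantity $\gamma(\theta)$. It is $1$ exactly when $\theta$ has a nonincreasing density (Theorem 3). Among laws with uniform marginals, only independence qualifies.

3. In Section 5 we show that the curvature $K$ of the response is exactly the amount of smooth dependence that optimization tolerates, provided the curvature is smallest at zero input (Theorem 4). Up to that amount, the greedy guarantee holds. Just beyond it, there are laws under which no $n^{1-\delta}$ approximation exists unless P = NP. The correlation robust linear threshold problem is equally hard (Theorem 5).

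| Model | Dependence allowed | Submodular for all such laws | Approximation |
|---|---|---|---|
| Live edges (known) | Arbitrary | Yes | $1-1/e-\epsilon$ |
| Uniform thresholds (known) | None | Yes | $1-1/e-\epsilon$ |
| Thresholds | Nonincreasing density | Yes, and for no other law | $1-1/e-\epsilon$ |
| Response of curvature $K$ | $L$-smooth, $L\le K$ | Yes | $1-1/e-\epsilon$ |
| Response of curvature $K$ | $L$-smooth, $L>K$ | No | NP-hard within $n^{1-\delta}$ |

Table 1: Effect of dependence. Local functions are monotone submodular, and the algorithms sample from the joint law.

## 2 Related Work and Preliminaries

The closest result is that of [Mossel and Roch, 2010], which treats monotone submodular rewards of the terminal active set. By composition it covers independent thresholds with concave distribution functions, and by averaging it covers mixtures of such laws. Example 3 shows that our criterion goes beyond these mixtures. We do not use their theorem, so Section 3 also gives a new proof of it.

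Our question is prompted by the correlation robust model of [Chen et al., 2024], where dependence is placed on edges. Sample complexity for certain dependent live-edge models and mixtures is studied in [Sadeh et al., 2020]. Algorithms that assume only submodularity and access to simulations are given in [Spaeh et al., 2026]. Our results say when that assumption holds.

For the independent linear threshold model, influence is known to be a sum over simple paths [Chen et al., 2010], [Goyal et al., 2011]. Submodularity under deadlines is known for that model and for the independent cascade [Chen et al., 2012]. These results use live-edge representations, which general threshold models lack. Theorem 1 extends the path expansion to all monotone rules.

With independent thresholds, slightly non-submodular local functions already cause polynomial inapproximability [Li et al., 2017], [Schoenebeck and Tao, 2019]. Our reductions share their idea of amplifying a small complementarity through many layers. In our instances every node's marginal response is submodular, and the complementarity comes from dependence alone.

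All proofs are in the Appendix.

### 2.1 Activation Rules and Rewards

Let $V$ be a set of $n$ nodes. For a set function $h$, write $\partial_j h(X):=h(X\cup\{j\})-h(X)$. Then $h$ is submodular if $\partial_jh(X)\ge\partial_jh(X')$ whenever $X\subseteq X'$ and $j\notin X'$.

A *rule* for node $i$ is a nondecreasing function $g_i:2^V\to\{0,1\}$. Given rules and a seed set $S$, the active sets are

$$A_0(S)=S,\qquad A_t(S)=S\cup\{i: g_i(A_{t-1}(S))=1\}\quad (t\ge1).$$

They increase with $t$ and are constant from time $n$ on.

Fix a horizon $\tau$. For a sequence of sets $Y=(Y_t)$, let $[Y]:=\{(i,t):0\le t\le\tau,\ i\in Y_t\}$. A *reward* is a nondecreasing submodular function $w$ on the subsets of $V\times\{0,\dots,\tau\}$. If the random rules $(\tilde g_i)_{i\in V}$ have joint law $\theta$, we set

$$f^\theta(S):=\mathbb E_\theta\big[w([A(S)])\big].$$

The *count reward* is $|A_\tau(S)|$. It gives influence with a deadline, and it gives the usual influence when $\tau\ge n$. Discounted counts are rewards too.

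In a *threshold model*, $\tilde g_i(X)=\mathbb 1\{h_i(X)\ge\tilde z_i\}$, where $\tilde z_i\in(0,\infty)$. Throughout, each local function $h_i$ is nondecreasing and submodular with $h_i(\emptyset)=0$. It is *linear* if $h_i(X)=\sum_{j\in X}b_{ji}$ for weights $b_{ji}\ge 0$. The *linear threshold (LT) model* has linear local functions with $\sum_jb_{ji}\le1$, and thresholds that are each uniform on $(0,1)$. We do not assume that they are independent.

## 3 The Influence Function under Dependent Rules

### 3.1 A Path Formula

Instead of adding a seed $e$ all at once, we move its seeding time forward one step at a time. One such move advances every other node by at most one step. If a node is advanced at a known time, its activation times before and after the move are therefore both known. The rest of the cascade can then be computed without consulting that node's rule.

To make this precise, take a *schedule* $s:V\to\{0,1,\dots\}\cup\{\infty\}$ and a set $Q$ of *pinned* nodes. They define the process

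$$Y_0=\{i:s(i)=0\},\qquad Y_t=\{i:s(i)\le t\}\cup\{i\notin Q: g_i(Y_{t-1})=1\}. \tag{1}$$

Pinned nodes follow the schedule and ignore their rules.

Fix total orders on $V$ and on $V\times\{0,\dots,\tau\}$. A *timed path* from $e$ is a pair $(r,P)$, where $P=(i_0,\dots,i_\ell)$ lists distinct nodes, $i_0=e$, $r\ge0$, $\ell\ge0$ and $r+\ell\le\tau$. For a seed set $S$ disjoint from $P$, define two processes of the form (1). Both pin the nodes of $P$, schedule $S$ at time $0$, and schedule nodes outside $S\cup P$ at $\infty$.

- The *early* process $Y'$ schedules $i_j$ at time $r+j$.
- The *late* process $Y$ schedules $i_j$ at time $r+j+1$.

Suppressing the dependence on $(r,P)$, put

$$\begin{aligned}
C_j(S)&:=Y_{r+j-1}\cup\{i\in Y'_{r+j-1}: i<i_{j-1}\}\qquad (1\le j\le\ell),\\
D(S)&:=[Y]\cup\{y\in[Y']: y<(i_\ell,r+\ell)\},\\
H(S)&:=\big(1-g_e(Y_{r-1})\big)\,\partial_{(i_\ell,r+\ell)}w(D(S)).
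\end{aligned}$$

The first factor of $H(S)$ is read as $1$ when $r=0$.

**Theorem 1 (Path Formula)** *For any rules, reward, seed set $S$ and node $e\notin S$,*

$$w([A(S\cup\{e\})])-w([A(S)])=\sum_{(r,P):\,P\cap S=\emptyset} H(S)\prod_{j=1}^{\ell}\partial_{i_{j-1}}g_{i_j}\big(C_j(S)\big), \tag{2}$$

*where the sum is over timed paths from $e$. For each timed path:*

*(a) $H(S)$ and the sets $C_j(S)$ do not depend on the rules of $i_1,\dots,i_\ell$.*

*(b) If $S\subseteq T$ and $P\cap T=\emptyset$, then $H(S)\ge H(T)\ge0$ and $C_j(S)\subseteq C_j(T)\subseteq V\setminus\{i_{j-1}\}$.*

**Example 1** Take the independent LT model with the count reward and $S=\emptyset$. Only timed paths with $r+\ell=\tau$ contribute, and each contributes $\prod_j b_{i_{j-1}i_j}$ in expectation. Thus (2) recovers the known expansion of $f^\theta(\{e\})$ over simple paths.

### 3.2 On Submodularity

In each term of (2), the rule of $i_j$ appears in only one factor, and it appears there as a marginal gain. Enlarging the seed set only enlarges the set at which that gain is evaluated. We can therefore compare two seed sets one factor at a time, without factorizing any expectation.

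**Theorem 2 (Conditional Local-to-Global Principle)** *Let the random rules have any joint law $\theta$ such that, for every node $i$, the function*

$$X\mapsto \mathbb P_\theta\big(\tilde g_i(X)=1\ \big|\ (\tilde g_j)_{j\ne i}\big)$$

*is almost surely submodular. Then $f^\theta$ is nondecreasing and submodular, for every horizon and every reward.*

With independent uniform thresholds, the conditional probability is $\min(h_i(X),1)$. This gives the Mossel–Roch theorem, extended to rewards that depend on time. In a live-edge model, $\tilde g_i(X)$ indicates that a live edge enters $i$ from $X$. Such a rule is itself submodular, so the hypothesis holds for every coupling of the edges.

## 4 Threshold Laws: Properties and Characterization

Let $\theta$ now be a law on $(0,\infty)^m$. A *$\theta$-network* is a threshold model in which nodes $1,\dots,m$ have thresholds with joint law $\theta$. Any further nodes have uniform thresholds on $(0,1)$, independent of each other and of the first $m$.

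A *box* is a set $B=\prod_{i=1}^m(a_i,b_i]$ with $0\le a_i<b_i<\infty$. Define

$$\gamma(\theta):=\inf\left\{\frac{\theta(B)}{\theta(B+d)}:\ B\text{ a box},\ d\in\mathbb R^m_+,\ \theta(B+d)>0\right\}\in[0,1].$$

This quantity involves no network. It nevertheless determines the worst behavior over all networks.

**Theorem 3 (Characterization)** *Let $\theta$ be any law on $(0,\infty)^m$.*

*(a) In every $\theta$-network, for every horizon and reward,*

$$\partial_ef^\theta(S)\ \ge\ \gamma(\theta)\,\partial_ef^\theta(T)\qquad\text{for all } S\subseteq T,\ e\notin T. \tag{3}$$

*(b) With any larger constant, (3) fails in some acyclic $\theta$-network with linear local functions, for the usual influence.*

*(c) $\gamma(\theta)=1$ if and only if $\theta$ has a density on $(0,\infty)^m$ that is nonincreasing in each coordinate.*

*Hence influence is submodular in every $\theta$-network if and only if $\theta$ has such a density.*

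**Example 2** The following laws have $\gamma(\theta)=1$.

1. Any density proportional to $\exp(\Phi(z)-\sum_iz_i)$, where $\Phi$ is differentiable and $\partial\Phi/\partial z_i\le1$ for all $i$. The interaction $\Phi$ may have either sign and any order.
2. The uniform law on a bounded downward closed set, such as $\{z>0:\sum_iz_i\le 1\}$.
3. Any law with $\gamma(\theta)=1$, conditioned on a downward closed event of positive probability. One such event is that an earlier campaign with the same thresholds reached at least a given number of nodes.

**Example 3** For $|\alpha|<1$, couple two unit exponential thresholds by the Farlie–Gumbel–Morgenstern copula. The joint density is

$$\rho(x,y)=e^{-x-y}\big[1+\alpha(2e^{-x}-1)(2e^{-y}-1)\big].$$

We have $\partial\rho/\partial x=-e^{-x-y}[1+\alpha(4e^{-x}-1)(2e^{-y}-1)]$, and $\rho$ is symmetric. So $\gamma(\theta)=1$ exactly when $|\alpha|\le1/3$.

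A mixture of products of nonincreasing densities has nonnegative mixed second differences. Here $\partial^2\rho/\partial x\partial y=1+9\alpha$ at the origin. For $-1/3\le\alpha<-1/9$, the law therefore preserves submodularity although it is not such a mixture.

Exponential marginals thus leave room for dependence. Uniform marginals leave none.

**Corollary 1 (Rigidity of the LT Model)** *If $\theta$ has uniform marginals on $(0,1)$ and is not the independent law, then the usual influence fails to be submodular in some LT $\theta$-network.*

## 5 Optimization

The greedy analysis of [Nemhauser et al., 1978], in the weakly submodular form of [Das and Kempe, 2011], turns (3) into an algorithm.

**Corollary 2** *Consider a $\theta$-network with the count reward. Suppose that the local functions can be evaluated and $\theta$ can be sampled. With polynomially many samples in $n$ and $1/\epsilon$, the greedy algorithm returns, with high probability, a seed set whose value is at least $1-e^{-\gamma(\theta)}-\epsilon$ times the optimum.*

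### 5.1 Curvature versus Dependence

We now separate each node's marginal response from the dependence among nodes.

A *response curve* is a continuous distribution function $F$ on $[0,\infty)$ with $F(0)=0$. We require it to be twice continuously differentiable, with $F'>0$, on $\{x:F(x)<1\}$. It has *curvature* $K\ge0$ if

$$-F''(x)/F'(x)^2\ \ge\ K\quad\text{on that set, with equality at }x=0.$$

In an *$F$-network*, node $i$ activates once $F(\sum_{j\in X}b_{ji})\ge\tilde u_i$. The weights are arbitrary nonnegative numbers. The law $\theta$ of $(\tilde u_i)$ is a copula, meaning that each $\tilde u_i$ is uniform on $(0,1)$. There are two basic cases.

- $F(x)=\min(x,1)$ has $K=0$ and gives the linear response.
- $F(x)=1-e^{-x}$ has $K=1$. With $b_{ji}=-\log(1-p_{ji})$ and independent $\tilde u_i$, it gives the independent cascade [Kempe et al., 2003].

A copula is *$L$-smooth* if it has a positive, continuously differentiable density $c$ on the closed cube with $|\partial\log c/\partial u_i|\le L$ for all $i$. The bound is per coordinate, so it places no dimension-free bound on the density itself.

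For a bivariate copula density $c$, a law is *$c$-paired* if some disjoint ordered pairs of nodes each have density $c$, while the pairs and the unpaired nodes are mutually independent. If $c$ is $L$-smooth, so is every $c$-paired law.

**Theorem 4 (Sharp Transition)** *Fix a response curve $F$ of curvature $K$.*

*(a) If $L\le K$, then $f^\theta$ is nondecreasing and submodular in every $F$-network with an $L$-smooth copula, for every horizon and reward. For the count reward, the greedy algorithm with samples from $\theta$ achieves $1-1/e-\epsilon$.*

*(b) Fix $\delta>0$ and a positive, continuously differentiable bivariate copula density $c$ with $\frac{\partial\log c}{\partial u_1}(0,0)>K$. In $F$-networks with $c$-paired laws, it is NP-hard to find a seed set whose usual influence is within a factor $n^{1-\delta}$ of the optimum.*

*(c) For every $L>K$, there are $L$-smooth densities $c$ as in (b), and they can be chosen uniformly as close to $1$ as desired.*

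For the cascade response, the transition is at $L=1$. It can also be seen within the single family of Example 3, whose copula density is $c=1+\alpha(1-2u_1)(1-2u_2)$. For $|\alpha|\le1/3$, Theorem 3 gives the greedy guarantee under every $c$-paired law. For $\alpha<-1/3$, the derivative in (b) is $-2\alpha/(1+\alpha)>1$, and the problem is inapproximable.

### 5.2 The Correlation Robust Linear Threshold Problem

The threshold analogue of the problem in [Chen et al., 2024] keeps the LT marginals and lets an adversary choose the coupling:

$$\max_{S:|S|\le k}\ \inf_{\theta\in\Theta}f^\theta(S). \qquad\text{(Correlation Robust LT Maximization)}$$

Theorem 4 does not settle this problem. Its hard instances need not have normalized weights, and their good seed sets need not be good under every coupling. A variant of the construction provides both properties.

**Theorem 5** *Fix $L>0$ and $\delta>0$. In the LT model with the usual influence, each of the following is NP-hard to approximate within $n^{1-\delta}$:*

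*(a) influence maximization under $c$-paired laws, for a suitable fixed $L$-smooth density $c$;*

*(b) correlation robust maximization, whether $\Theta$ consists of all copulas or only of the $L$-smooth ones.*

The independent LT model has an equivalent live-edge description. That equivalence does not carry robustness with it: fixing edge marginals leads to a $(1-1/e)$-approximable problem, while fixing threshold marginals leads to an inapproximable one.

## 6 Conclusions and Extensions

Local submodularity gives global submodularity as long as it persists after conditioning on the other nodes. For thresholds, the exact requirement across all networks is a nonincreasing joint density. For the response curves of Section 5, curvature measures how much smooth dependence can be allowed before the greedy guarantee gives way to $n^{1-\delta}$ hardness.

Two questions remain. Our positive results concern a given law that can be sampled, and we do not know the approximability of the worst case over $L$-smooth copulas when $0<L\le K$. Also, Theorem 4(b) concerns densities that violate monotonicity at the origin. We do not claim that every law with $\gamma(\theta)<1$ leads to hardness.

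## References

[Aral and Dhillon, 2018] Aral, S. and Dhillon, P. S. Social influence maximization under empirical influence models. *Nature Human Behaviour*, 2(6):375–382.

[Arora et al., 1998] Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555.

[Chen et al., 2010] Chen, W., Yuan, Y., and Zhang, L. Scalable influence maximization in social networks under the linear threshold model. In *ICDM*.

[Chen et al., 2012] Chen, W., Lu, W., and Zhang, N. Time-critical influence maximization in social networks with time-delayed diffusion process. In *AAAI*.

[Chen et al., 2024] Chen, L., Lim, C. C., Padmanabhan, D., and Natarajan, K. Robustness to dependency in influence maximization. *Management Science*. Earlier version: arXiv:2010.14620.

[Das and Kempe, 2011] Das, A. and Kempe, D. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*.

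[Goyal et al., 2011] Goyal, A., Lu, W., and Lakshmanan, L. V. S. SIMPATH: An efficient algorithm for influence maximization under the linear threshold model. In *ICDM*.

[Kempe et al., 2003] Kempe, D., Kleinberg, J., and Tardos, É. Maximizing the spread of influence through a social network. In *KDD*, pages 137–146.

[Li et al., 2017] Li, Q., Chen, W., Sun, X., and Zhang, J. Influence maximization with ε-almost submodular threshold functions. In *NeurIPS*.

[Mossel and Roch, 2010] Mossel, E. and Roch, S. Submodularity of influence in social networks: From local to global. *SIAM Journal on Computing*, 39(6):2176–2188.

[Nemhauser et al., 1978] Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294.

[Papadimitriou and Yannakakis, 1991] Papadimitriou, C. H. and Yannakakis, M. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3):425–440.

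[Sadeh et al., 2020] Sadeh, G., Cohen, E., and Kaplan, H. Sample complexity bounds for influence maximization. In *ITCS*. arXiv:1907.13301.

[Schoenebeck and Tao, 2019] Schoenebeck, G. and Tao, B. Beyond worst-case (in)approximability of nonsubmodular influence maximization. *ACM Transactions on Computation Theory*. arXiv:1710.02827.

[Spaeh et al., 2026] Spaeh, F., Haris, T., Ene, A., and Nguyen, H. L. Efficient algorithms for influence maximization in general models and observed cascades. arXiv:2606.22241.

## Appendix A: Proofs for Section 3

We use two comparisons between processes of the form (1). Let $Y$ and $Y'$ have the same rules and the same pinned set, with schedules $s$ and $s'$.

- If $s'\le s$, then $Y_t\subseteq Y'_t$ for all $t$.
- If $s\le s'+1$, then $Y'_t\subseteq Y_{t+1}$ for all $t$.

Both hold at $t=0$ by inspection, and both follow by induction because the rules are nondecreasing. In particular, $s'\le s\le s'+1$ gives the chain

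$$Y_0\subseteq Y'_0\subseteq Y_1\subseteq Y'_1\subseteq\cdots. \tag{4}$$

### A.1 Proof of Theorem 1

*Parts (a) and (b).* The early and late processes ignore the rules of the nodes of $P$. Beyond these processes, $H(S)$ uses only $g_e$ and $w$. This proves (a).

Enlarging $S$ to $T$ lowers both schedules, so it enlarges $Y_t$, $Y'_t$, $C_j$ and $D$. The node $i_{j-1}$ enters $Y$ only at time $r+j$, so $i_{j-1}\notin C_j(T)$. Likewise $(i_\ell,r+\ell)\notin D(T)$. Both factors of $H$ are nonnegative. The first cannot increase because $g_e$ is nondecreasing, and the second cannot increase because $w$ is submodular. This proves (b).

It remains to prove (2).

*Step 1: unit moves.* For $0\le r\le\tau+1$, let $A^r$ be the unpinned process that schedules $S$ at $0$, $e$ at $r$, and all other nodes at $\infty$. Then $[A^0]=[A(S\cup\{e\})]$ and $[A^{\tau+1}]=[A(S)]$. So the left side of (2) equals

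$$\sum_{r=0}^{\tau}\big(w([A^r])-w([A^{r+1}])\big).$$

Fix $r$, and write $Z'=A^r$ and $Z=A^{r+1}$. These processes satisfy (4). Adding the elements of $[Z']\setminus[Z]$ in increasing order gives

$$w([Z'])-w([Z])=\sum_{x\in[Z']\setminus[Z]}\partial_xw\big([Z]\cup\{y\in[Z']:y<x\}\big). \tag{5}$$

*Step 2: tracing an advance back to $e$.* Let $N_t:=Z'_t\setminus Z_t$. By (4), a node of $N_t$ first appears in $Z'$ at time $t$, and in $Z$ at time $t+1$. Hence the sets $N_t$ are disjoint, and they avoid $S$.

The two processes agree before time $r$. So $N_t=\emptyset$ for $t<r$, and $N_r\subseteq\{e\}$.

Let $t>r$ and $i\in N_t$. Then $i\notin S\cup\{e\}$, so $g_i(Z_{t-1})=0$ and $g_i(Z'_{t-1})=1$. Add the nodes of $N_{t-1}$ to $Z_{t-1}$ in increasing order. Exactly one of them switches $g_i$ from $0$ to $1$. Call it the *parent* of $i$.

Say that $(r,P)$ is *realized* if $i_j\in N_{r+j}$ for all $j$, and $i_{j-1}$ is the parent of $i_j$ for all $j\ge1$. By following parents, we see that each element of $[Z']\setminus[Z]$ is the endpoint $(i_\ell,r+\ell)$ of exactly one realized timed path.

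*Step 3: recognizing realized paths.* Let $(r,P)$ be a timed path avoiding $S$, with early and late processes $Y'$ and $Y$. We claim that it is realized if and only if

$$g_e(Y_{r-1})=0\ \ (\text{when } r\ge1),\qquad \partial_{i_{j-1}}g_{i_j}(C_j(S))=1\ \ (1\le j\le\ell), \tag{6}$$

and that in this case $Y=Z$ and $Y'=Z'$.

Suppose the path is realized. Then $i_j$ enters $Z'$ at time $r+j$ and $Z$ at time $r+j+1$, which are its pinned times. Nodes outside $P$ obey the same recursion with or without pinning. Induction on $t$ gives $Y=Z$ and $Y'=Z'$. Now (6) follows from $e\notin Z_r$ and the definition of a parent.

Conversely, assume (6). We check that the pinned nodes also obey the unpinned recursions.

Let $j\ge1$ and $t=r+j$. Since $Y_{t-1}\subseteq C_j(S)$ and $C_j(S)\cup\{i_{j-1}\}\subseteq Y'_{t-1}$, we have $g_{i_j}(Y_{t-1})=0$ and $g_{i_j}(Y'_{t-1})=1$. Along the chain (4), the rule $g_{i_j}$ thus switches exactly between these two sets. Therefore, for every $t'\ge1$,

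$$g_{i_j}(Y'_{t'-1})=1\iff t'\ge t\iff i_j\in Y'_{t'},$$

$$g_{i_j}(Y_{t'-1})=1\iff t'\ge t+1\iff i_j\in Y_{t'}.$$

At time $0$, the node $i_j$ is absent from all four processes.

The node $e$ has the same scheduled times with or without pinning. When $r\ge1$, its rule is $0$ on the chain up to and including $Y_{r-1}$, so the rule cannot activate it ahead of schedule in either process. When $r=0$ there is nothing to check.

Hence $Y$ and $Y'$ satisfy the recursions defining $Z$ and $Z'$, and so equal them. It follows that $i_j\in N_{r+j}$, and (6) says that $i_{j-1}$ is the parent of $i_j$. This proves the claim.

By the claim, a term of (2) is zero unless its path is realized. If the path is realized, the term equals the term of (5) at its endpoint. Summing over paths and over $r$ proves (2). ∎

### A.2 Proof of Theorem 2

Monotonicity holds in each realization. Let $S\subseteq T$ and $e\notin T$, and fix a timed path from $e$ that avoids $T$. Write

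$$J_j(S):=\partial_{i_{j-1}}\tilde g_{i_j}(C_j(S))\in\{0,1\},\qquad R_j:=H(T)\prod_{a<j}J_a(S)\prod_{a>j}J_a(T)\ \ge 0.$$

The nodes of the path are distinct. By Theorem 1(a), the quantities $R_j$, $C_j(S)$ and $C_j(T)$ are therefore functions of the rules of nodes other than $i_j$. Condition on those rules. The hypothesis and Theorem 1(b) give

$$\mathbb E[R_jJ_j(T)]\le\mathbb E[R_jJ_j(S)].$$

Chain these inequalities for $j=1,\dots,\ell$, and then use $H(T)\le H(S)$. This gives

$$\mathbb E\Big[H(T)\prod_jJ_j(T)\Big]\le\mathbb E\Big[H(S)\prod_jJ_j(S)\Big].$$

Every path that avoids $T$ also avoids $S$, and all terms of (2) are nonnegative. Summing yields $\partial_ef^\theta(T)\le\partial_ef^\theta(S)$. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 3

*(a)* Write $\gamma=\gamma(\theta)$, and let $\nu$ be the law of all $n$ thresholds. Shifting an interval of $(0,\infty)$ to the right cannot increase its uniform probability. Hence $\nu(B)\ge\gamma\,\nu(B+d)$ for every box $B$ and every $d\ge0$.

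For fixed $d$, both sides are finite measures in $B$. Each is the outer measure generated by its values on boxes. So

$$\nu(E)\ge\gamma\,\nu(E+d)\qquad\text{for every Borel set }E\subseteq(0,\infty)^n. \tag{7}$$

Fix a timed path from $e$ that avoids $T$, and keep the notation $J_j$ of Appendix A.2. Partition the threshold space according to the values of $H(S)$, $H(T)$, and all the $C_j(S)$ and $C_j(T)$. There are finitely many parts. By Theorem 1(a), membership in a part does not depend on the coordinates $i_1,\dots,i_\ell$.

Fix one part $\Omega$. Let $E_S$ be the subset of $\Omega$ on which $\prod_jJ_j(S)=1$. It is cut out by the conditions

$$z_{i_j}\in\Big(h_{i_j}(C_j(S)),\ h_{i_j}(C_j(S))+\partial_{i_{j-1}}h_{i_j}(C_j(S))\Big],\qquad 1\le j\le\ell.$$

Define $E_T$ in the same way. Since $h_{i_j}$ is nondecreasing and submodular, the interval for $T$ starts no earlier than the interval for $S$ and is no longer.

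Let $d_{i_j}=h_{i_j}(C_j(T))-h_{i_j}(C_j(S))\ge0$, and let the other coordinates of $d$ be zero. Then $E_T\subseteq E_S+d$, so (7) gives $\nu(E_S)\ge\gamma\,\nu(E_T)$. Since $H(S)\ge H(T)\ge0$ are constants on $\Omega$, summing over parts and timed paths in (2) proves (3).

*(b)* Let $\gamma'>\gamma(\theta)$. Choose a box $B=\prod_i(a_i,b_i]$ and $d\ge0$ with $\theta(B)<\gamma'\theta(B+d)$.

Add three nodes $p$, $p'$ and $e$ with no incoming weight, and regard $e$ as node $0$. Node $i\in\{1,\dots,m\}$ receives weight $a_i$ from $p$, weight $d_i$ from $p'$, and weight $b_i-a_i$ from node $i-1$. Finally, add $M$ leaves, each receiving weight $1$ from node $m$. Take $S=\{p\}$ and $T=\{p,p'\}$.

Adding $e$ to $S$ changes the final state of node $i$ exactly when it changes that of node $i-1$ and $\tilde z_i\in(a_i,b_i]$. So it changes node $m$ with probability $\theta(B)$. For $T$, the corresponding probability is $\theta(B+d)$. The leaves copy node $m$. Thus

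$$\partial_ef^\theta(S)\le M\theta(B)+m+1,\qquad \partial_ef^\theta(T)\ge M\theta(B+d).$$

For large $M$, this violates (3) with the constant $\gamma'$.

*(c)* A nonincreasing density gives $\theta(B+d)\le\theta(B)$, so $\gamma(\theta)=1$.

Conversely, suppose $\gamma(\theta)=1$. For $x\in(0,\infty)^m$ define

$$\rho_N(x):=2^{Nm}\,\theta\big(x+(0,2^{-N}]^m\big).$$

Each $\rho_N$ is nonincreasing in $x$. Split the cube into $2^m$ equal subcubes. The lowest has the largest mass, so $\rho_{N+1}\ge\rho_N$. Hence $\rho:=\lim_N\rho_N$ exists and is nonincreasing.

Let $\varphi\ge0$ be continuous with compact support in $(0,\infty)^m$. By Fubini's theorem, $\int\varphi\rho_N\,dx$ is the expected average of $\varphi$ over the cube $\tilde z-(0,2^{-N}]^m$. This tends to $\int\varphi\,d\theta$. By monotone convergence it also tends to $\int\varphi\rho\,dx$. So $\rho$ is a density of $\theta$. ∎

### B.2 Proof of Corollary 1

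Suppose $\gamma(\theta)=1$, and divide $(0,1]^m$ into $N^m$ equal cubes. Moving a cube up by one step in coordinate $i$ does not increase its mass. But every slab perpendicular to that coordinate has mass $1/N$, so none of these inequalities is strict. All cubes therefore have equal mass, for every $N$, and $\theta$ is the independent law.

A dependent $\theta$ thus admits $B$ and $d$ with $\theta(B)<\theta(B+d)$. Replace $B+d$ by its intersection with $(0,1]^m$, and shrink $B$ accordingly. The strict inequality persists. In the network of part (b), node $i$ now has total incoming weight $b_i+d_i\le1$, so the network is an LT model. ∎

## Appendix C: Proofs for Section 5

### C.1 Proof of Corollary 2

Assume $k\ge1$. Let $S^*$ be optimal, with value $\mathrm{OPT}\ge1$, and put $\gamma=\gamma(\theta)$. Adding the elements of $S^*\setminus S$ to $S$ one at a time and using (3) gives

$$\gamma\,(\mathrm{OPT}-f^\theta(S))\le\sum_{e\in S^*\setminus S}\partial_ef^\theta(S).$$

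Suppose every value queried by the greedy algorithm is estimated within $\xi=\epsilon/(2k)$. Each step then gains at least $(\gamma/k)(\mathrm{OPT}-f^\theta(S))-2\xi$. After $k$ steps the value is at least $(1-e^{-\gamma})\mathrm{OPT}-\epsilon$.

There are at most $kn$ queries, and each simulated count lies in $[0,n]$. By Hoeffding's inequality, polynomially many fresh samples per query suffice. ∎

### C.2 Proof of Theorem 4(a) and (c)

*(a)* Put $\tilde z_i=F^{-1}(\tilde u_i)$. An $F$-network is then a threshold model with linear local functions. The thresholds have density

$$\rho(z)=c\big(F(z_1),\dots,F(z_n)\big)\prod_iF'(z_i)$$

on the downward closed set where all $F(z_i)<1$, and density $0$ elsewhere. On that set,

$$\frac{\partial\log\rho}{\partial z_i}=F'(z_i)\left(\frac{\partial\log c}{\partial u_i}+\frac{F''(z_i)}{F'(z_i)^2}\right)\le F'(z_i)(L-K)\le0.$$

Theorem 3 and Corollary 2 now apply.

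*(c)* Choose $K'\in(K,L)$ and a large integer $M$, and put $a=K'/(2\pi M)$. Let

$$c(u_1,u_2)=1+a\sin(2\pi Mu_1)\cos(2\pi u_2).$$

This density has uniform marginals and satisfies $|c-1|\le a$. Both partial derivatives of $\log c$ are at most $K'/(1-a)\le L$ in absolute value. The first equals $K'$ at the origin. ∎

### C.3 An Amplification Lemma

Both reductions start from the gap version of bounded-degree vertex cover [Papadimitriou and Yannakakis, 1991], [Arora et al., 1998]. There are a rational constant $\eta\in(0,1)$ and an integer $\Delta$ for which the following is NP-hard. The input is a graph $G$ with $m$ edges and all degrees in $[1,\Delta]$, and an integer $k\le m$. One must distinguish:

- **Yes:** $G$ has a vertex cover of size at most $k$.
- **No:** every set of at most $k$ vertices leaves at least $\eta m$ edges uncovered.

This follows from the usual multiplicative gap, since a cover has at least $m/\Delta$ vertices and each uncovered edge can be covered by one more vertex. We take $m$ large. All states below are terminal states.

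**The base.** Each network begins with a *base* of $O(m)$ nodes with independent thresholds. The base contains the vertices of $G$. It emits a *signal* $X_0$, which is a constant times the active fraction of a designated set of its nodes.

Each seed set $S$ will determine, in polynomial time, a set of at most $|S|$ vertices of $G$. Call $S$ *poor* if those vertices leave at least $\eta m$ edges uncovered.

**The layers.** The base is followed by $\Lambda=m^C$ layers, where $C$ is a constant integer. Each layer has $W=m^2$ *cells*. A cell is an ordered pair of nodes with copula density $c$. Different cells and the base are mutually independent.

Layer $i$ emits the signal $X_i$, equal to a constant $\lambda>0$ times the fraction of its second nodes that are active. Its cells receive input from earlier nodes only through $X_{i-1}$. In particular, the first node of a cell has total active incoming weight $X_{i-1}$. A signal is a linear function of node states, so this is implemented by edge weights.

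Let $q(x)$ be the probability that the second node of an unseeded cell is active when the incoming signal is $x$. The function $q$ is nondecreasing.

**Lemma 1** *Suppose there are constants $x_0>0$ and $\kappa,\beta\in(0,1)$ such that:*

1. *Seeding a vertex cover gives $X_0\ge x_0$ with probability $1-e^{-\Omega(m)}$.*
2. *Every poor seed set gives $X_0\le\kappa x_0$ with probability $1-e^{-\Omega(m)}$.*
3. *$\lambda q(x)\le\beta x$ for $0\le x\le\kappa x_0$.*
4. *Either $\lambda q(x_0)>x_0$, or $\lambda=x_0=q(x_0)=1$.*

*Then a vertex cover has influence $\Omega(W\Lambda)$, and every poor seed set of size at most $k$ has influence $O(W)$.*

*Proof.* Let $k_i$ be the number of seeds in layer $i$. Condition on the base and the earlier layers. Let $B_i$ count the second nodes of layer $i$ that would be active if that layer had no seeds. Then $B_i$ is binomial with parameters $W$ and $q(X_{i-1})$. Within the layer, a seed affects only its own cell, so

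$$\lambda B_i/W\ \le\ X_i\ \le\ \lambda(B_i+k_i)/W. \tag{8}$$

Seed a vertex cover. If $X_{i-1}\ge x_0$, then condition 4 and Hoeffding's inequality give $X_i\ge x_0$, except with probability $e^{-\Omega(W)}$. Since $\Lambda$ is polynomial in $m$, all signals are at least $x_0$ with probability $1-o(1)$. The influence is therefore $\Omega(W\Lambda)$.

Now take a poor seed set. Note that $k_i/W\le1/m$. If $X_{i-1}\le\kappa x_0$, then condition 3, (8) and Hoeffding's inequality give $X_i\le\kappa x_0$, except with probability $e^{-\Omega(W)}$. So the probability $\pi$ that some signal exceeds $\kappa x_0$ is $e^{-\Omega(m)}$. Taking expectations in (8),

$$\mathbb EX_i\le\beta\,\mathbb EX_{i-1}+\lambda\pi+\lambda k_i/W.$$

Summing over $i$ gives

$$\sum_{i=0}^{\Lambda}\mathbb EX_i\le\frac{\mathbb EX_0+\lambda\Lambda\pi+\lambda k/W}{1-\beta}=O(1).$$

Layer $i$ has $WX_i/\lambda$ active second nodes. Since $F$ is concave, it has at most $WF'(0)\,\mathbb EX_{i-1}+k_i$ active first nodes in expectation. Together with the base, the total is $O(W)$. ∎

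**From the lemma to hardness.** The network has $n=\Theta(m^{C+2})$ nodes, and the gap in Lemma 1 is $\Omega(m^C)$. For $C$ large in terms of $\delta$, the gap exceeds $n^{1-\delta}$. On a Yes instance, an $n^{1-\delta}$-approximation must therefore return a seed set that is not poor. On a No instance, every feasible seed set is poor. Poorness can be checked in polynomial time, so the approximation would decide the gap problem.

### C.4 Proof of Theorem 4(b)

*Base.* Create a node for each vertex and each edge of $G$. Vertex nodes have no incoming weight. An edge node receives weight $b_0$ from each endpoint, where $b_0$ is a rational constant with $F(b_0)\ge1-\eta/4$.

Let $X_0$ be $x_0/(1-\eta/2)$ times the active fraction of edge nodes, with $x_0$ chosen below. A seed set determines its seeded vertices, together with the first endpoint of each seeded edge node.

Under a vertex cover, the edge nodes activate independently, each with probability at least $1-\eta/4$. This gives condition 1. Under a poor seed set, at least $\eta m$ edge nodes are inactive. This gives condition 2, with $\kappa=(1-\eta)/(1-\eta/2)$.

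*Cell.* The second node receives weight $b$ from the first node and no other weight. Thus

$$q(x)=\int_0^{F(x)}\!\!\int_0^{F(b)}c(u_1,u_2)\,du_2\,du_1.$$

Since $F''(0)=-KF'(0)^2$, we have

$$q''(0)=F'(0)^2\int_0^{F(b)}\Big(\frac{\partial c}{\partial u_1}-Kc\Big)(0,u_2)\,du_2.$$

By hypothesis, the integrand is positive at $u_2=0$. Fix a rational $b>0$ small enough that $q''(0)>0$. Then $q$ is strictly convex on $[0,x_0]$ for some rational $x_0>0$. As $q(0)=0$, the ratio $q(x)/x$ is strictly increasing on $(0,x_0]$. Choose a rational $\lambda$ with

$$\beta:=\lambda\,\frac{q(\kappa x_0)}{\kappa x_0}\ <\ 1\ <\ \lambda\,\frac{q(x_0)}{x_0}.$$

Conditions 3 and 4 follow. The network is an $F$-network with rational weights and a $c$-paired law, so Appendix C.3 completes the proof. ∎

### C.5 Proof of Theorem 5

Take $F(x)=\min(x,1)$ and $\lambda=x_0=1$.

*Base.* Use $G$ itself, as in the NP-hardness proof of [Kempe et al., 2003]. Each vertex $i$ receives weight $1/\deg(i)$ from each neighbor. Let $X_0$ be the active fraction of vertices. A seed set determines its seeded vertices.

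A vertex cover activates the whole base, whatever the thresholds. This gives condition 1.

For a poor seed set, the uncovered edges contain a matching of size at least $\eta m/(2\Delta)$. Suppose both endpoints of a matching edge have thresholds above $1-1/\Delta$. Then each needs the other to be active first, so neither ever activates. These events are independent across the matching, and each has probability $\Delta^{-2}$.

With probability $1-e^{-\Omega(m)}$, at least $\eta m/(2\Delta^3)$ vertices therefore stay inactive. Since $G$ has at most $2m$ vertices, condition 2 holds with $\kappa=1-\eta/(4\Delta^3)$.

*Cell.* At signal $x$, the first node receives active weight $x$. The second node receives $x/2$, plus weight $1/2$ from the first node. Every node has total incoming weight $1$, so this is an LT model.

Choose an integer $M\ge2$ with $((1+\kappa)/2)^M\le1/4$, and put

$$c(u_1,u_2)=1-\zeta\,(1-2u_1)\big(1-Mu_2^{M-1}\big).$$

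Both factors after $\zeta$ integrate to zero, so the marginals are uniform. For a small enough constant $\zeta\in(0,1)$, the density is positive and $L$-smooth. Direct integration gives

$$\begin{aligned}
q(x)&=\frac x2+\mathbb P\Big(\tilde u_1\le x,\ \frac x2<\tilde u_2\le\frac{1+x}2\Big)\\
&=x-\zeta\,x(1-x)\Big[\frac12-\Big(\frac{1+x}2\Big)^M+\Big(\frac x2\Big)^M\Big].
\end{aligned}$$

For $x\le\kappa$, the bracket is at least $1/4$. So condition 3 holds with $\beta=1-\zeta(1-\kappa)/4$. Also $q(1)=1$, which is condition 4. Appendix C.3 proves part (a).

For part (b), a vertex cover activates all $n$ nodes under every copula, so its robust value is $n$. Both choices of $\Theta$ contain the $c$-paired law above. By Lemma 1, every poor seed set of size at most $k$ therefore has robust value $O(W)$. The same gap argument applies. ∎
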